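# Jittered shuffled replay: Instance-optimal emulation of i.i.d. data from a reversible Markovian buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replay rule selects distinct entries, without looking at their values, from a buffer of $B$ consecutive samples of a stationary Markov chain. We ask how many samples such a rule can deliver while staying within total variation distance $\delta$ of an i.i.d. stream. We show that one simple rule, which knows nothing about the chain, competes with the best rule on every reversible chain with nonnegative spectrum. Let $\delta$ be below a universal constant. If some rule tuned to the chain delivers $n\ge B^{2/3}$ samples, then ours delivers $\lfloor cn/\log(1/\delta)\rfloor$ samples from the same buffer at the same accuracy, where $c$ is universal. For smaller $n$ the loss is a factor of order $\log(n/\delta)$. The state space is general and no mixing condition is assumed. The result also identifies the dependence coefficient that governs emulation. Serial skipping and uniform replay can both lose unbounded factors. We discuss consequences for stochastic variational inequalities, generalized linear models and policy evaluation.

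## 1 Introduction

Given a closed convex set $\mathcal X\subseteq\mathbb R^d$ and an operator $F$, a variational inequality (VI) asks for $x^*\in\mathcal X$ such that
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X.$$
In the stochastic setting $F(x)=\mathbb E_{\xi\sim\pi}\widetilde F(x,\xi)$, and an algorithm accesses $F$ through samples $\xi$. The theory is most complete for i.i.d. samples, where methods with optimal deterministic and stochastic errors are known [8].

### 1.1 Stochastic VIs with dependent data

In reinforcement learning and time series analysis, the samples come from a Markov chain with stationary law $\pi$. A standard remedy is to use every $g$-th sample, as in conditional temporal difference (CTD) learning [9]. By the blocking lemma [16], $T$ such samples are within total variation distance $T\beta(g)$ of i.i.d., where $\beta$ is the absolute regularity coefficient. For least squares with agnostic noise, skipping is minimax optimal up to logarithms [12]. These results leave open what can be done on a given chain.

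### 1.2 Memory buffers and experience replay

A buffer lets the learner choose both the samples and their order. Experience replay [10] usually draws entries uniformly, and its effect on temporal dependence has been studied in [3, 4].

Nakul, Li and Pananjady [14] proposed multiscale experience replay (MER), which makes serial passes at decreasing gaps and needs no knowledge of the mixing time. They view replay as a device for emulating i.i.d. data. Under Wasserstein mixing and Lipschitz assumptions, they prove that the expected error of $T$ steps of stochastic approximation tracks its i.i.d. counterpart, for step sizes $O(1/T)$ and gaps of order $\log T$ mixing times. They also raise the question of how a buffer should be sampled optimally.

We study this question for emulation in total variation, which transfers probability guarantees for all algorithms at once. Order matters in this metric. De Bernardini, Gallesco and Popov [1] showed that the occupation measure of a chain with a regular, nearly constant transition density is close to that of an i.i.d. sample, uniformly in time. Han and Niles-Weed [5] proved related bounds for permuted independent observations.

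Those works analyze a given sampling scheme. Optimality requires a converse covering all schemes, including those that cluster their indices, mix several time scales, or exploit full knowledge of the chain. To our knowledge, no such converse was available.

### 1.3 Contributions and organization

1. We introduce *jittered shuffled replay* (JSR), which spreads its indices over the buffer with random gaps and replays them in random order.
2. Our main result, Theorem 1, concerns reversible chains with nonnegative spectrum. At any fixed small accuracy, JSR delivers a constant fraction of the samples delivered by the best replay rule for the chain, provided that rule delivers at least $B^{2/3}$. Otherwise JSR is within a logarithmic factor.
3. In the same setting, the optimal number of samples is determined by a coefficient that combines $\chi^2$-dependence with absolute regularity.
4. Serial rules, such as CTD and each epoch of MER, can lose a factor of order $\log B$. Uniform replay can lose a factor of order $\sqrt B/\log B$.

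Section 2 gives examples and Section 3 defines JSR. Section 4 states the general results, and Section 5 specializes them. Proofs are in Section 6, and open problems are in Section 7.

## 2 Illustrative examples

### 2.1 Generalized linear models (GLMs)

Let $\xi_t=(a_t,y_t)$, where $y_t=f(a_t^\top x^*)+v_t$ and the noise $v_t$ is i.i.d. and independent of the covariates. The operator is $\widetilde F(x,\xi_t)=a_t(f(a_t^\top x)-y_t)$. We take stationary autoregressive covariates
$$a_{t+1}=Aa_t+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim} N(0,I_d),\qquad A=A^\top,\quad 0\preceq A\prec I. \tag{1}$$
By Mehler's formula, $(\xi_t)$ is reversible with nonnegative spectrum.

### 2.2 Policy evaluation in reinforcement learning

Here $\xi_t=(s_t,s_{t+1},R(s_t,s_{t+1}))$ is a transition of a stationary Markov reward process, and the VI is the projected Bellman equation. The chain of transitions is generally not reversible. We will need reversibility only for the chain of states.

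## 3 Jittered shuffled replay

The buffer holds a stationary trajectory $\xi_1,\dots,\xi_B$ with kernel $P$ and marginal $\pi$ on a standard Borel space $\Xi$.

A *replay rule of length $n$* is a random sequence of distinct indices $i_1,\dots,i_n\in[B]$ that is independent of the buffer. Its law may depend on $P$ and $\pi$ in any way. Its *error* is
$$\mathrm{TV}\big(\mathrm{Law}(\xi_{i_1},\dots,\xi_{i_n}),\ \pi^{\otimes n}\big).$$

**Algorithm 1 (JSR).** The input is the buffer and a length $T\le B/6$.

1. Set $g=\lfloor B/(6T)\rfloor$ and $u_1=1$.
2. For $k<T$, set $u_{k+1}=u_k+U_k+U_k'$, where all $U_k,U_k'$ are independent and uniform on $\{2g+1,\dots,3g\}$.
3. Output $\xi_{u_1},\dots,\xi_{u_T}$ in uniformly random order.

If the horizon is not fixed, one can run JSR in epochs with $T=1,2,4,\dots$ and restart the learner each time, as MER does. Our guarantees then apply to each epoch separately.

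## 4 Theoretical results

### 4.1 Assumptions and shorthand notation

**Assumption 1.** The kernel $P$ is reversible with respect to $\pi$ and positive semidefinite on $L^2(\pi)$.

This covers all lazy reversible chains, and all reversible continuous-time Markov processes observed at regular times. It does not require irreducibility or a spectral gap.

Throughout, $c,C>0$ are universal constants that may change between lines. We write $\|\cdot\|$ for $L^2$ norms and operator norms, $|\cdot|$ for the Euclidean norm, and $\|\nu\|_1$ for the total mass of $|\nu|$. Let $\Pi f=\int f\,d\pi$.

For a kernel $V$ preserving $\pi$, let $\pi\otimes V$ be the law of a stationary pair, and define
$$\Gamma_T(V)=\inf\Big\{\|u\|_{L^2(\pi\otimes\pi)}+T\|\nu\|_1:\ \pi\otimes V=(1+u)\,\pi\otimes\pi+\nu\Big\}. \tag{2}$$
Taking $u=0$ gives the blocking bound, up to a factor of two. Taking $\nu=0$ gives the square root of the $\chi^2$-information of the pair.

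Passing the two coordinates independently through Markov kernels replaces $u$ by a conditional expectation and contracts $\nu$. Hence it cannot increase $\Gamma_T$. We call this *data processing*.

Finally, define
$$W_t=\frac1t\sum_{\ell=t}^{2t-1}P^\ell,\qquad V_g=(P^gW_g)^2.$$
Before shuffling, the samples chosen by JSR form a Markov chain with kernel $P^2V_g$.

### 4.2 Optimality guarantees for JSR

We start with the easier direction, which is in the spirit of [1, 5].

**Proposition 1.** *For any kernel $V$ preserving $\pi$, a uniformly shuffled stationary trajectory of length $T$ is within total variation distance $12\,\Gamma_T(V)$ of $\pi^{\otimes T}$. In particular, the error of JSR is at most $12\,\Gamma_T(V_g)$.*

The main theorem says that the success of any rule forces this bound to be small.

**Theorem 1.** *There are universal constants $c,\delta_0>0$ with the following property. Suppose that Assumption 1 holds, that $0<\delta\le\delta_0$, and that some replay rule of length $n$ has error at most $\delta$. Let $T\ge1$ be an integer such that either*

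*(a) $n\ge B^{2/3}$ and $T\le cn/\log(1/\delta)$, or*

*(b) $T\le cn/\log(n/\delta)$.*

*Then $T\le B/6$, and $\Gamma_T(V_g)\le\delta/12$ for $g=\lfloor B/(6T)\rfloor$. Consequently, JSR of length $T$ has error at most $\delta$.*

See Section 6.2 for the proof. The condition $n\ge B^{2/3}$ says that the buffer length is at least the cube of the competitor's average spacing $B/n$.

The theorem also determines what the buffer is worth. Let $T^*(\delta)$ be the greatest length of a rule with error at most $\delta$. Let $T_\Gamma(\delta)$ be the largest $T\le B/6$ with $\Gamma_T(V_{\lfloor B/6T\rfloor})\le\delta/12$, or zero if there is none. If Assumption 1 holds, $\delta\le\delta_0$ and $T^*(\delta)\ge B^{2/3}$, then
$$\Big\lfloor\frac{c\,T^*(\delta)}{\log(1/\delta)}\Big\rfloor\le T_\Gamma(\delta)\le T^*(\delta).$$

The two standard designs have no such guarantee.

**Proposition 2.** *Let $B\ge2$ and $\delta\le1/4$, and let $P=(I+\Pi)/2$, which satisfies Assumption 1.*

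*(a) Let $\pi$ be uniform on $\{\pm1\}$. Every rule with increasing indices and error at most $\delta$ has length at most $CB/\log B$. JSR has error at most $\delta$ for $T\le cB/\log(1/\delta)$.*

*(b) Let $\pi$ be uniform on $[0,1]$. Uniform sampling without replacement has error at most $\delta$ only if its length is at most $\sqrt B+1$. JSR has error at most $\delta$ for $T\le cB/\log(B/\delta)$.*

### 4.3 Tracking the i.i.d. error

Run any algorithm on $T$ samples, and let $\Delta$ and $\widetilde\Delta$ be its errors under JSR and under i.i.d. sampling. Under the conditions of Theorem 1,
$$\sup_{r\ge0}\big|\mathbb P(|\Delta|\le r)-\mathbb P(|\widetilde\Delta|\le r)\big|\le\delta.$$
This holds for arbitrary step sizes and oracles, and includes the accelerated method of [8]. The hypotheses differ from those of [14, Theorem 2], which allows chains that mix only in Wasserstein distance.

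## 5 Consequences for specific examples

### 5.1 Generalized linear models

Let $\tau_A=\min\{\ell\ge1:\operatorname{tr}A^{2\ell}\le1/2\}$.

**Corollary 1.** *In model (1), if $B\ge\tau_A^3$ and $\delta\le\delta_0$, then*
$$\Big\lfloor\frac{cB}{\tau_A\log(1/\delta)}\Big\rfloor\le T^*(\delta)\le\frac{CB}{\tau_A},$$
*and JSR attains the lower bound.*

For example, suppose $A$ has $k$ eigenvalues equal to $1-\gamma\ge1/2$ and all others are zero. At fixed accuracy, each emulated sample then costs $\Theta(\gamma^{-1}\log(2k))$ buffer entries.

### 5.2 Policy evaluation in RL

**Corollary 2.** *Suppose the chain of states satisfies Assumption 1. Then Theorem 1 holds for the buffer of transitions, with $V_g$ computed from the chain of states.*

## 6 Proofs

The difficulty in Theorem 1 is that closeness in total variation does not control moments. Assumption 1 implies that dependence inflates variances, but the excess could sit on an event of small probability. We therefore build bounded tests that work for arbitrary index sets.

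### 6.1 Preliminary supporting lemmas

In this subsection $P$ is any kernel satisfying Assumption 1. Put $K=P-\Pi$ and
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\mathbb E|f(\xi_1)-f(\xi_2)|^2.$$
Composing $f$ with a 1-Lipschitz map does not increase $\mathcal E$.

Split $[B]$ into consecutive *cells* of length $t$, the last possibly shorter. Call $t$ *admissible* if $\|K^t\|\le1/2$ or $t\ge B$. Below, $Y_j$ always denotes a bounded function of the trajectory in cell $j$.

An index set $\mathcal I$ of size $n$ is *$(\alpha,m)$-crowded* if at least $\alpha n$ of its indices lie in cells that contain at least $m$ of them.

The first lemma is a Rosenthal-type inequality.

**Lemma 1.** *If $t$ is admissible and the $Y_j$ are centered random vectors, then with $v=\sum_j\mathbb E|Y_j|^2$,*
$$\mathbb E\Big|\sum_jY_j\Big|^2\le Cv,\qquad \mathbb E\Big|\sum_jY_j\Big|^4\le Cv^2+C\sum_j\mathbb E|Y_j|^4.$$
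*For scalar $Y_j$, $q\in\{2,3\}$ and $j_1\le\dots\le j_q$,*
$$\Big|\mathbb E\prod_{r=1}^qY_{j_r}\Big|\le C2^{-(j_q-j_1)/2}\prod_{r=1}^q\|Y_{j_r}\|_q. \tag{3}$$

*Proof.* A single cell is trivial, so assume $\|K^t\|\le1/2$. For $k\ge1$, the operator $K^{kt}$ has norm at most $2^{-k}$ on $L^2$ and at most 2 on $L^\infty$. By Riesz–Thorin interpolation and the Markov property, for $2\le q\le4$,
$$\|\mathbb E[Y_j\mid\text{cell }j']\|_q\le C2^{-|j-j'|/2}\|Y_j\|_q.$$
Conditioning on cell $j_2$ and applying Hölder's inequality gives (3).

For four scalar factors, replace $Y_{j_1}$ by its conditional expectation given cell $j_2$, and $Y_{j_4}$ by its conditional expectation given cell $j_3$. The covariance bound between cells $j_2$ and $j_3$ then gives
$$\Big|\mathbb E\prod_{r=1}^4Y_{j_r}\Big|\le|\mathbb EY_{j_1}Y_{j_2}|\,|\mathbb EY_{j_3}Y_{j_4}|+C2^{-(j_4-j_1)/2}\prod_{r=1}^4\|Y_{j_r}\|_4.$$
Summing and using the AM–GM inequality proves the scalar moment bounds. For vectors, apply these to $\langle\omega,Y_j\rangle$ and average over a standard Gaussian $\omega$. ∎

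The next lemma is an anti-concentration inequality of Kolmogorov–Rogozin type. It says that rare nonnegative summands cannot cancel each other.

**Lemma 2.** *There are universal $\varepsilon,c_0,c_1\in(0,1/4)$ with the following property. Let $t$ be admissible, and let $Y_j\ge0$ satisfy $\mathbb P(Y_j>0)\le c_0$. Suppose that $\mathbb P(|\sum_jY_j-z|>r)\le c_1$ for some $z$ and some $r>0$. Then*
$$v(y):=\sum_j\mathbb E\min(Y_j,y)^2\le\varepsilon y^2\qquad\text{at }y=r/\varepsilon.$$

*Proof.* We choose $\varepsilon$ first, and then take $c_0,c_1\le\varepsilon$ small in terms of $\varepsilon$. Suppose the conclusion fails. Since $v(y)/y^2$ is continuous and tends to zero, there is $y>r/\varepsilon$ with $v:=v(y)=\varepsilon y^2$. Put
$$Z_j=\min(Y_j,y),\qquad D=v^{-1/2}\sum_j(Z_j-\mathbb EZ_j).$$

Expand a centered mixed moment of the $Z_j$ of order $q\in\{2,3\}$. The uncentered term is nonnegative. Every other term contains a factor $\mathbb EZ_j\le\sqrt{c_0}\|Z_j\|_q$. Together with (3), this bounds the moment below by
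$$-C\min\{\sqrt{c_0},\,2^{-(j_q-j_1)/2}\}\prod_r\|Z_{j_r}\|_q.$$
The sum $\sum_{k\ge0}(k+1)^2\min\{\sqrt{c_0},2^{-k/2}\}$ tends to zero with $c_0$. Also $\operatorname{Var}Z_j\ge(1-c_0)\mathbb EZ_j^2$ and $\sum_j\mathbb EZ_j^3\le yv=v^{3/2}/\sqrt\varepsilon$. For small $c_0$, these facts and Lemma 1 give
$$\tfrac12\le\mathbb ED^2\le C,\qquad \mathbb ED^3\ge-1,\qquad \mathbb ED^4\le C/\varepsilon. \tag{4}$$

Truncation changes the sum with probability at most $v/y^2=\varepsilon$. So with probability at least $1-2\varepsilon$, the variable $D$ is within $r/\sqrt v\le\sqrt\varepsilon$ of the constant $z'=(z-\sum_j\mathbb EZ_j)/\sqrt v$. Since $\mathbb ED=0$, Cauchy–Schwarz gives $|z'|\le C\sqrt\varepsilon$. Hence, for a universal $C'$,
$$\mathbb P(|D|>C'\sqrt\varepsilon)\le2\varepsilon,\qquad \mathbb P(D>C'\sqrt\varepsilon)\le c_1.$$
The second bound holds because truncation only decreases the sum.

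For small $\varepsilon$, the event $\{|D|>C'\sqrt\varepsilon\}$ contributes at least $1/4$ to $\mathbb ED^2$. By Hölder's inequality, $\mathbb E|D|^3\ge\frac18(2\varepsilon)^{-1/2}\ge10$. For small $c_1$,
$$\mathbb ED_+^3\le(C'\sqrt\varepsilon)^3+(C/\varepsilon)^{3/4}c_1^{1/4}\le2.$$
Thus $\mathbb ED^3=2\mathbb ED_+^3-\mathbb E|D|^3\le-6$, contradicting (4). ∎

The following maximal inequality is classical [7, 11].

**Lemma 3.** *For real $f\in L^2(\pi)$, we have $\mathbb E\max_{u\le t}f(\xi_u)^2\le C(\|f\|^2+t\mathcal E(f))$.*

*Proof.* Put $\bar f=(f+Pf)/2$. Then
$$2\big(\bar f(\xi_{u+1})-\bar f(\xi_u)\big)=[f(\xi_{u+1})-Pf(\xi_u)]-[f(\xi_u)-Pf(\xi_{u+1})].$$
The brackets are forward and backward martingale differences, each with variance at most $2\mathcal E(f)$. Apply Doob's inequality to both, and use $\mathbb E\max_{u\le t}(f-\bar f)(\xi_u)^2\le t\|f-\bar f\|^2\le t\mathcal E(f)$. ∎

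The last lemma detects a small excess variance through a bounded statistic. It combines blocking with Nagaev's transfer operator method [13].

**Lemma 4.** *Suppose that $\|K^t\|\le1/2$ and that there are at most $n/10$ cells. Let $0<s\le1/10$ and $L=\lceil2048s^{-3}\rceil$. Let $\mathcal I$ be a set of size $n$ that is not $(s/4,m)$-crowded. If $f$ is real and centered, $\langle f,K^tf\rangle\ge s\|f\|^2$ and $Lm\|f\|\le1/200$, then*
$$\Big|\mathbb E\exp\Big(\mathrm i\sum_{u\in\mathcal I}f(\xi_u)\Big)\Big|\le\exp\Big(-\frac{1+2s}{2}\,n\|f\|^2+24(Lm)^3\,n\|f\|_4^4\Big).$$

*Proof.* **Choosing blocks.** Extend the chain and the cells to $\mathbb Z$, and group the cells into blocks $(r_b,r_{b+1}]$ of $L$ cells each. Let $n_b$ be the number of indices in block $b$. Let $e_b$ be the sum of $2^{-\operatorname{dist}(u,\{r_b,r_{b+1}\})/t}$ over these indices $u$. Averaging over the $L$ possible groupings shows that one of them has $\sum_be_b\le4n/L$. Fix that grouping.

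Call a block *good* if $n_b\le2Lm$ and $e_b\le8n_b/(sL)$. A block that violates the first condition has at least half of its indices in cells with at least $m$ indices, so such blocks hold at most $sn/2$ indices. Blocks that violate the second condition also hold at most $sn/2$. Good blocks therefore hold at least $(1-s)n$ indices.

**Bounding one block.** Let $S_b$ be the sum of $f(\xi_u)$ over the indices in block $b$, and define
$$(M_b\psi)(x)=\mathbb E\big[e^{\mathrm iS_b}\psi(\xi_{r_{b+1}})\mid\xi_{r_b}=x\big].$$
Each $M_b$ is a contraction on $L^2(\pi)$, and the left side of the lemma is at most $\prod_b\|M_b\|$.

For a good block, $\|e^{\mathrm iS_b}-1\|\le\|S_b\|\le1/100$. Write $M_b$ as a $2\times2$ operator matrix with respect to constants and centered functions.

- The constant entry is $a_b=\mathbb Ee^{\mathrm iS_b}$. Writing $|a_b|^2=\mathbb E\cos(S_b-S_b')$ for an independent copy $S_b'$ gives $\frac34\le|a_b|\le1-\frac12\mathbb ES_b^2+\frac13\mathbb ES_b^4$.
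- Both off-diagonal entries have norm at most $\beta_b:=e_b\|f\|+\frac12\|S_b\|_4^2$. This follows from $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ and $\|K^\ell\|\le2^{-\ell/t}$.
- The remaining entry has norm at most $1/2$. To see this, take centered unit functions $\phi,\psi$ of the two endpoints. Then $|\mathbb E\phi\psi|\le2^{-L}$. Splitting according to whether $|\phi|\le10$ gives $\mathbb E|\phi\psi(e^{\mathrm iS_b}-1)|\le\frac1{10}+2(\frac1{10}+2^{-L})$.

Comparing with the $2\times2$ matrix of these norms gives
$$\|M_b\|\le|a_b|+4\beta_b^2\le1-\tfrac12\mathbb ES_b^2+8e_b^2\|f\|^2+3\mathbb ES_b^4.$$

**Combining the bounds.** Let $q_b\ge n_b^2/L$ be the sum of the squared cell counts in block $b$. All covariances are nonnegative, and those within a cell are at least $s\|f\|^2$. Hence $\mathbb ES_b^2\ge((1-s)n_b+sq_b)\|f\|^2$. Moreover $8e_b^2\le512q_b/(s^2L)\le sq_b/4$ and $\mathbb ES_b^4\le n_b^4\|f\|_4^4$. Therefore
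$$\|M_b\|\le1-\tfrac12\big((1-s)n_b+\tfrac s2q_b\big)\|f\|^2+24(Lm)^3n_b\|f\|_4^4.$$
By Cauchy–Schwarz, $\sum_{\text{good}}q_b\ge10(1-s)^2n\ge8n$. Since $(1-s)^2+4s\ge1+2s$, multiplying over the good blocks proves the lemma. ∎

### 6.2 Proof of Theorem 1

Fix the competing rule and let $\mathcal I$ be its random index set. Since $T\ge1$, taking $c$ small lets us assume that $n$ exceeds any given universal constant and that $T\le B/6$.

The proof rests on three propositions, proved in Sections 6.3–6.5. The first says that the averaged kernel has a bounded density outside a set of very small mass.

**Proposition 3.** *For every integer $t\ge20B/n$, there is a kernel $W_t'\le W_t$ with a symmetric density $0\le w'\le30n$ with respect to $\pi$, such that $\eta_t:=1-\iint w'\,d\pi\,d\pi\le10\delta/n$.*

The chain may still have rare traps, so it need not have a spectral gap. We remove these by adding rare jumps. Set $t_0=\lceil300B/n\rceil$ and $a=1-W_{t_0}'1$, so that $0\le a\le1$ and $\Pi a=\eta_{t_0}$. Define
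$$J(x,dy)=\frac{a(x)+a(y)}{4t_0}\,\pi(dy)+\Big(1-\frac{a(x)+\eta_{t_0}}{4t_0}\Big)\delta_x(dy),\qquad \widetilde P=JPJ.$$
The kernel $J$ is lazy and reversible, and $\widetilde P$ satisfies Assumption 1.

A stationary $J$-step jumps with probability $\eta_{t_0}/(2t_0)$. Hence stationary trajectories of $\ell$ steps under $P$ and $\widetilde P$ satisfy
$$\mathrm{TV}\le\ell\,\eta_{t_0}/t_0. \tag{5}$$
In particular, the competing rule has error at most $2\delta$ under $\widetilde P$. In the rest of this subsection, and in Sections 6.4 and 6.5, $K$ and $\mathcal E$ refer to $\widetilde P$.**Proposition 4.** *There is a universal integer $\Lambda$ such that $\|K^{t_1}\|\le1/2$ for $t_1=\Lambda t_0$.*

**Proposition 5.** *Suppose $n\ge B^{2/3}$. If $W'$ is a sub-Markov kernel with a symmetric density bounded by $30n$, then the singular values of $K^{30t_1}W'$ satisfy $\sum_i\sigma_i^4\le C$.*

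We now finish the proof of the theorem. Note that $g/t_1\ge c'n/T$ for a universal $c'>0$, so we may assume $g\ge30t_1$. Put $W'=W_g'$ and $\widetilde V=(\widetilde P^gW')^2$. Replacing one factor at a time and using (5) gives
$$\|\pi\otimes V_g-\pi\otimes\widetilde V\|_1\le4g\eta_{t_0}/t_0+2\eta_g.$$
Since $\widetilde P^g=K^g+\Pi$,
$$\widetilde V=(K^gW')^2+K^gW'\Pi W'+\Pi W'\widetilde P^gW'.$$

Regard the three terms as measures on pairs. The second has norm at most $\|K^g(1-W'1)\|_1\le2\eta_g$. The third is within $2\eta_g$ of $\pi\otimes\pi$. The first has a density whose $L^2$ norm is its Hilbert–Schmidt norm. Using $Tg\le B/6$, we obtain
$$\Gamma_T(V_g)\le\|(K^gW')^2\|_{\rm HS}+T\Big(\frac{4g\eta_{t_0}}{t_0}+6\eta_g\Big)\le\|(K^gW')^2\|_{\rm HS}+\frac\delta{45}+\frac{60\delta T}{n}.$$

In case (a), Propositions 4 and 5 and Hölder's inequality for Schatten norms bound the first term by $C4^{-g/t_1}$. In case (b), Proposition 4 and $\|W'\|_{\rm HS}^2\le30n$ bound it by $\sqrt{30n}\,4^{-g/t_1}$. In both cases the total is at most $\delta/12$ when $c$ is small. Proposition 1 gives the final claim. ∎

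### 6.3 Proof of Proposition 3

Let $H$ be a symmetric set consisting of the pairs at which the density of $\pi\otimes W_t$ with respect to $\pi\otimes\pi$ exceeds $30n$, together with a null set carrying the singular part. Let $W_t'$ be the restriction of $W_t$ to the complement of $H$. Write $\eta=\eta_t$ and $a(x)=W_t(x,\{y:(x,y)\in H\})$. Then $\Pi a=\eta$ and $(\pi\otimes\pi)(H)\le\eta/(30n)$.

Assume $\eta>0$, and put $\rho=\min(1,n\eta)$ and $\zeta=\rho/(n\eta)$. Given samples $X_1,\dots,X_n$, independently draw
$$X_k'\sim\frac1{2t}\sum_{\ell=0}^{2t-1}P^\ell(X_k,\cdot),$$
and mark each $k$ independently with probability $\zeta$. Let $E$ be the event that $(X_i,X_k')\in H$ for some marked $k$ and some $i\ne k$.

This test ignores the order of the samples. For i.i.d. samples, a union bound gives $\mathbb P(E)\le\rho/30$. Under the rule, therefore, $\mathbb P(E)\le\rho/30+\delta$.

For a lower bound, condition on $\mathcal I$ and list the samples chronologically. Call $i<n$ *short* if the gap to the next index is at most $t$. At most $B/t+1\le n/10$ indices are not short.

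Let $\mathcal F_i$ be generated by the first $i$ samples, auxiliary draws and marks. If $i$ is short, the conditional law of $X_{i+1}'$ given $\mathcal F_i$ dominates $\frac12W_t(X_i,\cdot)$. Thus the event
$$E_i=\{i+1\text{ is marked and }(X_i,X_{i+1}')\in H\}\in\mathcal F_{i+1}$$
has conditional probability at least $\zeta a(X_i)/2$.

Let $\sigma$ be the first short $i$ for which $E_i$ occurs. Then
$$\mathbb E\sum_{\text{short }i\le\sigma}\zeta a(X_i)\le2\,\mathbb P(\sigma<\infty)\le2\,\mathbb P(E).$$
On $\{\sigma=\infty\}$ this sum includes every short index. The indices that are not short contribute at most $\rho/10$ in expectation. Averaging over $\mathcal I$, we get
$$\mathbb E\min\Big\{1,\sum_{i=1}^n\zeta a(X_i)\Big\}\le3\,\mathbb P(E)+\frac\rho{10}\le\frac\rho5+3\delta.$$

The left side is the mean of a $[0,1]$-valued symmetric function of the sample. For i.i.d. samples it is at least $1-(1-\rho/n)^n\ge3\rho/5$. Hence $3\rho/5-\delta\le\rho/5+3\delta$, which gives $\rho\le10\delta$. For $\delta_0<1/10$ this means $n\eta\le10\delta$. ∎

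### 6.4 Proof of Proposition 4

#### 6.4.1 Detecting crowded index sets

The following lemma is also used for Proposition 5.

**Lemma 5.** *Let $t$ be admissible and $h\ge1$. Let $\Phi:\Xi\to\mathbb R^R$ be centered, with*
$$\mathbb E|\Phi|^2=1,\qquad|\Phi|^2\le\kappa n,\qquad\mathcal E(\Phi)\le h/t.$$
*If $\mathcal I$ is $(\alpha,m)$-crowded with probability at least $1/2$, then one of the following holds.*

*(i) There is a set of measure $p\ge1/(8\kappa n)$ that the chain visits during any given cell with probability at most $Chp$, and*
$$\alpha\le C(np)^{-1/2}+C(h/m)^{1/2}.$$

*(ii) We have*
$$\frac{c}{1+h^2\min\{1,\ t^2/(\alpha mn)\}}\le\frac{Ch}{\alpha m}+2\delta.$$

*Proof.* By Lemma 3, $\mathbb E\max_{u\le t}|\Phi(\xi_u)|^2\le C_2h$ for a universal $C_2$. Put $y_0=(C_2h/c_0)^{1/2}$.

**Case I: $\mathbb E(|\Phi|-y_0)_+^2>1/4$.** Define $p(y)=\pi(|\Phi|>y)$ and $q(y)=\mathbb P(\max_{u\le t}|\Phi(\xi_u)|>y)$. Then
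$$\int_{y_0}^{\sqrt{\kappa n}}2y\,p(y)\,dy>\frac14\ge\int_0^{\sqrt{\kappa n}}2y\Big(\frac{q(y)}{8C_2h}+\frac1{8\kappa n}\Big)dy.$$
So some level set $\mathcal A=\{|\Phi|>y_1\}$ with $y_1\ge y_0$ has measure $p\ge1/(8\kappa n)$, and is visited during a cell with probability at most $\min\{8C_2hp,c_0\}$.

Let $Y_j$ count the replayed samples from cell $j$ that lie in $\mathcal A$, and put $N=\sum_jY_j$. Set $r=(8np/c_1)^{1/2}$. Chebyshev's inequality for i.i.d. samples gives
$$\mathbb P(|N-np|>r)\le c_1/8+2\delta\le c_1/4.$$
By Markov's inequality, some crowded realization of $\mathcal I$ has conditional probability at most $c_1$ for this event. Fix that realization.

Put $y=r/\varepsilon$ and $N'=\sum_j\min(Y_j,y)$. Lemma 2 gives $v(y)\le\varepsilon y^2$. Hence $\mathbb P(N\ne N')\le\varepsilon$, and Lemma 1 gives $\operatorname{Var}N'\le Cy^2$. Since $|N'-np|\le r$ with probability at least $1/2$,
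$$\sum_j\mathbb E(Y_j-y)_+=np-\mathbb EN'\le Cy.$$
At most $n/m$ cells contain $m$ or more indices. Summing $\mathbb EY_j$ over these cells, and applying Cauchy–Schwarz to the truncated parts, gives
$$\alpha np\le Cy+\Big(\frac nm\cdot Chp\cdot v(y)\Big)^{1/2}.$$
As $y\le C\sqrt{np}$, this is (i).

**Case II: $\mathbb E(|\Phi|-y_0)_+^2\le1/4$.** Project $\Phi$ onto the ball of radius $y_0$, center the result, and call it $\Psi$. Then $1/4\le\mathbb E|\Psi|^2\le1$, $|\Psi|\le2y_0$ and $\mathcal E(\Psi)\le h/t$. The covariance $\langle\Psi,K^\ell\Psi\rangle$ is always nonnegative. For $\ell\le t/(8h)$ it is at least $1/4-\ell h/t\ge1/8$.

Fix a crowded $\mathcal I$. Let $m_j\le t$ be its cell counts, let $Y_j$ be the cell sums of $\Psi$, and put $S=\sum_jY_j$. A cell splits into at most $9h$ intervals of diameter at most $t/(8h)$. Hence $\mathbb E|Y_j|^2\ge m_j^2/(72h)$, and
$$\mathbb E|S|^2\ge v:=\sum_j\mathbb E|Y_j|^2\ge v_0:=\frac{\alpha mn}{72h}.$$
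Since $|Y_j|\le2y_0m_j$, Lemma 1 gives
$$\frac{\mathbb E|S|^4}{v^2}\le C\Big(1+\frac{y_0^2\max_jm_j^2}{v}\Big)\le C\Big(1+h^2\min\Big\{1,\frac{t^2}{\alpha mn}\Big\}\Big).$$
Apply the Paley–Zygmund inequality and average over $\mathcal I$. This shows that $\mathbb P(|S|^2\ge v_0/2)$ is at least the left side of (ii). For i.i.d. samples, this probability is at most $2n/v_0$. Comparing the two proves (ii). ∎

#### 6.4.2 A Nash inequality for the modified chain

We claim that for all $f\in L^2(\pi)$,
$$\|f\|^2\le9t_0\,\mathcal E(f)+32n\|f\|_1^2. \tag{6}$$
Let $\mathcal E_P$ and $\mathcal E_J$ be the Dirichlet forms of $P$ and $J$, and let $a=1-W'_{t_0}1$. For any $\psi$,
$$\begin{aligned}
\|\psi\|^2-\langle\psi,W_{t_0}\psi\rangle&\le2t_0\,\mathcal E_P(\psi),\\
\langle\psi,W_{t_0}\psi\rangle&\le30n\|\psi\|_1^2+\Pi(a\psi^2),\\
\Pi\big(a(\psi-\Pi\psi)^2\big)&\le4t_0\,\mathcal E_J(\psi).
\end{aligned}$$
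The first line follows from $1-\lambda^\ell\le\ell(1-\lambda)$. The second uses Cauchy–Schwarz on $W_{t_0}-W'_{t_0}$. The third follows from the definition of $J$. Together they give
$$\|\psi\|^2\le8t_0\big(\mathcal E_P(\psi)+\mathcal E_J(\psi)\big)+32n\|\psi\|_1^2.$$

Take $\psi=Jf$. Then $\|\psi\|_1\le\|f\|_1$ and $\mathcal E(f)=\|f\|^2-\|\psi\|^2+\mathcal E_P(\psi)$. Since $0\preceq J\preceq I$, we also have $\mathcal E_J(\psi)\le\|f\|^2-\|\psi\|^2$. Thus $\mathcal E_P(\psi)+\mathcal E_J(\psi)\le\mathcal E(f)$ and $\|f\|^2\le\|\psi\|^2+\mathcal E(f)$, which proves (6).

#### 6.4.3 Completing the proof

Take $\Lambda\ge144$ large. Since $n$ is large, $t_1=\Lambda t_0<B$. Suppose that $\|K^{t_1}\|>1/2$, and let $t\in(t_1,B]$ be the least admissible integer. Then $\|K\|^{t-1}>1/2$, so some centered unit function $f$ has $\mathcal E(f)\le2/t$.

The function $\psi=(|f|-8\sqrt n)_+$ is supported on a set of measure at most $1/(64n)$. Hence $32n\|\psi\|_1^2\le\|\psi\|^2/2$, and (6) gives $\|\psi\|^2\le36t_0/t\le1/4$. Clip $f$ at $\pm8\sqrt n$, then center and normalize it. The resulting $\Phi$ satisfies the hypotheses of Lemma 5 with $h=8$ and $\kappa=1024$.

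There are at most $2B/t\le2n/\Lambda$ cells, so every $\mathcal I$ is $(1/2,\Lambda/4)$-crowded. Alternative (ii) reads $c\le C/\Lambda+2\delta$, which fails for large $\Lambda$ and small $\delta_0$.

Alternative (i) then gives a set whose measure satisfies $1/8192\le np\le C$. The whole buffer visits this set with probability at most $(2n/\Lambda)Cp\le C/\Lambda$. An i.i.d. sample visits it with probability at least $1-e^{-1/8192}$. For large $\Lambda$ and small $\delta_0$, this contradicts the error bound $2\delta$. ∎

### 6.5 Proof of Proposition 5

Set $t=t_1$. There are at most $n/10$ cells, and $n\ge B^{2/3}$ gives $t^2\le Cn$. Let $G=K^{30t}W'$, which is a compact contraction.

It suffices to show that, for $\sigma$ below a universal constant, $G$ has at most $120\sigma^{-3}$ singular values that are at least $\sigma$. Suppose instead that it has $R>120\sigma^{-3}$ of them. Put $s=\sigma^{1/30}$, which we may take below any universal constant.

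#### 6.5.1 Constructing the test statistic

Let $f_1,\dots,f_R$ be the corresponding left singular functions. They are centered and orthonormal. Since $\|G\|_{2\to\infty}^2\le120n$, we have $\sum_if_i^2\le120n/\sigma^2$. Thus $\Phi=R^{-1/2}(f_1,\dots,f_R)$ satisfies
$$\mathbb E\Phi\Phi^\top=I/R,\qquad|\Phi|^2\le\kappa n,\qquad\text{where }\kappa=s^{30}.$$
Note that $1/R\le\kappa$, and that $1/n\le\kappa$ because $\mathbb E|\Phi|^2=1$.

Every unit function $f$ in the span of the $f_i$ equals $K^{30t}f_0$ for some $f_0$ with $\|f_0\|\le1/\sigma$. Its spectral measure $\mu$ for $K$ therefore satisfies $\int\lambda^{-60t}d\mu\le\sigma^{-2}$. By Jensen's inequality, $\int\log(1/\lambda)\,d\mu\le t^{-1}\log(1/s)$. Using $1-\lambda\le\log(1/\lambda)$ and Jensen's inequality again,
$$\mathcal E(f)\le\frac1{st},\qquad\langle f,K^tf\rangle\ge s. \tag{7}$$

Let $S=n^{-1/2}\sum_{u\in\mathcal I}\Phi(\xi_u)$. For i.i.d. samples, $|S|^2$ has mean 1 and variance at most $\kappa+2/R$. Hence, under the rule,
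$$\mathbb P(|S|^2>1+s)\le3s^{28}+2\delta<1/4. \tag{8}$$
We will contradict this bound.

#### 6.5.2 Ruling out crowding

Apply Lemma 5 with $h=1/s$, $\alpha=s/4$ and $m=s^{-4}$. Alternative (i) would give $s/4\le Cs^{15}+Cs^{3/2}$. Since $t^2\le Cn$, alternative (ii) would give $c/(1+Cs)\le Cs^2+2\delta$. Both fail for small $s$ and $\delta_0$. So with probability greater than $1/2$, the set $\mathcal I$ is not $(s/4,m)$-crowded. Fix such a set.

#### 6.5.3 Bounding the lower tail

Let $\theta=s^{-2}$ and $\omega\sim N(0,\theta I_R)$, and put $f_\omega=\langle\omega,\Phi\rangle/\sqrt n$. We claim that, except with probability $e^{-\theta}$,
$$(1-s/4)\theta\le n\|f_\omega\|^2\le2\theta,\qquad n\|f_\omega\|_4^4\le81\theta^2\kappa. \tag{9}$$

Since $n\|f_\omega\|^2=|\omega|^2/R$, the first statement fails with probability at most $2e^{-cRs^2}$. For the second, the map $\omega\mapsto\|\langle\omega,\Phi\rangle\|_4$ is $(\kappa n/R)^{1/4}$-Lipschitz and has mean at most $(3\theta^2\kappa n)^{1/4}$. Gaussian concentration bounds the failure probability by $e^{-\sqrt R/2}$. The claim follows because $R\ge s^{-30}$.

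In Lemma 4 we have $Lm\le Cs^{-7}$. On the event (9),
$$Lm\|f_\omega\|\le Cs^7,\qquad24(Lm)^3n\|f_\omega\|_4^4\le Cs^5\le1.$$
By (7), Lemma 4 applies to $f_\omega$. Averaging over $\omega$ gives
$$\mathbb Ee^{-\theta|S|^2/2}=\mathbb E_\omega\mathbb Ee^{\mathrm i\langle\omega,S\rangle}\le e^{1-(1+2s)(1-s/4)\theta/2}+e^{-\theta}\le4e^{-(1+3s/2)\theta/2}.$$
Markov's inequality now yields $\mathbb P(|S|^2\le1+s\mid\mathcal I)\le4e^{-1/(4s)}\le1/2$. Averaging over $\mathcal I$ gives $\mathbb P(|S|^2>1+s)\ge1/4$, contradicting (8). ∎

### 6.6 Proof of Proposition 1

The statement about JSR follows from the first statement, since $\Gamma_T(P^2V_g)\le\Gamma_T(V_g)$ by data processing.

**Reduction to a square-integrable kernel.** Fix a decomposition in (2) and put $\eta=\|\nu\|_1$. The density $p_1=(1+u)_+$ is within $\eta$ of $\pi\otimes V$ in $\|\cdot\|_1$, and $|p_1-1|\le|u|$. Write its marginals as $1+a$ and $1+b$. Then $a$ and $b$ have $L^1$ norm at most $\eta$ and $L^2$ norm at most $\|u\|$.

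Define
$$p_2(x,y)=\frac{p_1(x,y)}{(1+a_+(x))(1+b_+(y))}.$$
Then $\|p_2-p_1\|_1\le2\eta$ and $\|p_2-1\|\le3\|u\|$. The marginals of $p_2$ are $1-a'$ and $1-b'$, where $a',b'\ge0$ have a common mean $\eta'\le3\eta$. Set
$$p(x,y)=\frac{p_2(x,y)+a'(x)+b'(y)}{1+\eta'}.$$
This is a transition density preserving $\pi$, and it is within $12\eta$ of $\pi\otimes V$ in $\|\cdot\|_1$. Replacing transitions one at a time changes the trajectory law by at most $6T\eta$ in total variation.

Let $k=p-1$. The function $(1+\eta')k$ is the double centering of $p_2$, so $\chi:=\|k\|\le3\|u\|$. It remains to show that the shuffled $p$-chain has error at most $4\chi$. We may assume $\chi\le1/4$.

**Expansion.** As in [5], we expand in centered factors. For a symmetric function $\varphi$ with $|\varphi|\le1$, the difference between its means under the chain and under $\pi^{\otimes T}$ is
$$\sum_{\emptyset\ne D\subseteq[T-1]}\int\varphi(x)\prod_{i\in D}k(x_i,x_{i+1})\,d\pi^{\otimes T}.$$

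Suppose $D$ has $j$ edges forming $r$ maximal runs. These runs have $2r$ endpoints and $j-r$ interior vertices. Fix the interior variables. Then $\varphi$ is symmetric in the other $T'=T-j+r$ variables. Its Hoeffding components [6] of order $2r$ are orthogonal and have equal norms, so each has norm at most $\binom{T'}{2r}^{-1/2}$.

The product of the $k$'s is centered in each endpoint, so it pairs with only one of these components. Its $L^2$ norm in the endpoints, integrated over the interior variables, is at most $\chi^j$. This follows from Cauchy–Schwarz, because the kernel $|k|$ has operator norm at most $\chi$.

There are $\binom{j-1}{r-1}\binom{T'-r}{r}$ such sets $D$. Moreover,
$$\binom{T'-r}{r}^2\Big/\binom{T'}{2r}=\binom{2r}{r}\frac{((T'-r)!)^2}{T'!\,(T'-2r)!}\le4^r.$$
The difference of means is therefore at most
$$\sum_{r\ge1}2^r\sum_{j\ge r}\binom{j-1}{r-1}\chi^j=\frac{2\chi}{1-3\chi}\le8\chi.$$
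The total variation distance of the shuffled law from $\pi^{\otimes T}$ is half the supremum of this difference over $\varphi$. ∎

### 6.7 Proof of Proposition 2

The kernel $V_g$ is a mixture of powers $P^\ell$ with $\ell\ge4g$. Taking $\nu=0$ in part (a) gives $\Gamma_T(V_g)\le2^{-4g}$. Taking $u=0$ in part (b) gives $\Gamma_T(V_g)\le2T\cdot2^{-4g}$. Proposition 1 then proves both claims about JSR.

For (a), condition on the indices and put $m=n-1\ge1$. The $m$ products of successive outputs are independent signs. By Jensen's inequality their sum has mean at least $m2^{-B/m}$, whereas its i.i.d. mean is zero. If $\sqrt m\,2^{-B/m}\ge8$, Chebyshev's inequality at the threshold $4\sqrt m$ shows that the error is at least $7/8$. Hence $m(\log_2m-6)<2B$, which gives $n\le CB/\log B$.

For (b), a uniform $n$-subset has no adjacent indices with probability $\binom{B-n+1}{n}/\binom Bn\le e^{-n(n-1)/B}$. Adjacent samples coincide with probability $1/2$, while i.i.d. samples are almost surely distinct. The error is thus at least $(1-e^{-n(n-1)/B})/2$, which exceeds $1/4$ if $n>\sqrt B+1$. ∎

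### 6.8 Proof of Corollary 1

By data processing in both directions, the responses do not affect $\Gamma_T$. Let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $A$. By Mehler's formula, the $\chi^2$-information at lag $\ell$ is $\prod_j(1-\alpha_j^{2\ell})^{-1}-1$. This is at most $2^{1-k}$ when $\ell\ge k\tau_A$ and $k\ge1$. Proposition 1 gives the lower bound.

For the upper bound we use [2, Theorem 1.1], which states that for $\Sigma\succ0$,
$$\mathrm{TV}(N(0,I),N(0,\Sigma))\ge\tfrac1{100}\min\{1,\|\Sigma-I\|_F\}.$$
In standardized eigencoordinates, $(a_0-a_\ell)/\sqrt2$ has covariance $I-A^\ell$. For an independent pair the covariance is $I$.

The optimal test at $\ell=6g$ checks membership in a centered, axis-aligned ellipsoid. The probability of this ellipsoid only increases as $\ell$ decreases. Since $V_g$ uses lags at most $6g$,
$$\Gamma_T(V_g)\ge\|\pi\otimes V_g-\pi\otimes\pi\|_1\ge\tfrac1{50}\min\{1,(\operatorname{tr}A^{12g})^{1/2}\}.$$
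This exceeds $\delta_0/12$ if $6g<\tau_A$.

Now let a rule of length $n$ have error at most $\delta_0$. If $n<B^{2/3}$ or $n\le C$, then $n\le CB/\tau_A$ because $B\ge\tau_A^3$. Otherwise, Theorem 1(a) applies with some $T\ge n/C$. It forces $\tau_A\le6g\le B/T$, and again $n\le CB/\tau_A$. ∎

### 6.9 Proof of Corollary 2

A rule that emulates i.i.d. transitions also emulates i.i.d. states. Theorem 1 therefore bounds $\Gamma_T(V_g)$ for the chain of states.

Two transitions at lag $\ell\ge1$ can be generated from $(s_1,s_\ell)$ by independently extending $s_1$ backward and $s_\ell$ forward. When $\ell$ is a JSR gap, $(s_1,s_\ell)$ has kernel $PV_g$. By data processing, the coefficient of the subsampled chain of transitions is at most $\Gamma_T(V_g)$. Proposition 1 does not require reversibility, and it completes the proof. ∎

## 7 Discussion

For reversible chains with nonnegative spectrum, knowing the chain is of little help in choosing which buffer entries to replay. At fixed small accuracy, spreading, jittering and shuffling the indices is optimal up to a constant whenever $B^{2/3}$ samples can be emulated, and up to a logarithm otherwise. We have not optimized the constants, and those produced by the proof are large.

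Several questions remain open. The condition $n\ge B^{2/3}$ is used only in Section 6.5.2, where it prevents a few cells from dominating the variance, and we do not know whether it is needed. We also do not know whether the factor $\log(1/\delta)$ can be removed. Finally, the converse does not cover general nonreversible chains, repeated indices, or rules such as prioritized replay [15] that inspect the samples.

## References

[1] D. F. de Bernardini, C. Gallesco and S. Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Processes and their Applications*, 2018. arXiv:1610.02532.

[2] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[3] S. Di-Castro, S. Mannor and D. Di Castro. Analysis of stochastic processes through replay buffers. *ICML*, 2022.

[4] L. Halgryn, S. Langer, J. M. Meylahn and E. M. Hahn. Beyond the independence assumption: Finite-sample guarantees for deep Q-learning under $\tau$-mixing. arXiv:2605.06373, 2026.

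[5] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[6] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

[7] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 1986.

[8] G. Kotsalis, G. Lan and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM Journal on Optimization*, 2022.

[9] G. Kotsalis, G. Lan and T. Li. Simple and optimal methods for stochastic variational inequalities, II: Markovian noise and policy evaluation in reinforcement learning. *SIAM Journal on Optimization*, 2022.

[10] L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.

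[11] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

[12] D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*, 2020.

[13] S. V. Nagaev. Some limit theorems for stationary Markov chains. *Theory of Probability and its Applications*, 1957.

[14] M. Nakul, T. Li and A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.

[15] T. Schaul, J. Quan, I. Antonoglou and D. Silver. Prioritized experience replay. *ICLR*, 2016.

[16] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.
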